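\documentclass[final,3p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem*{remark}{Remark}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cN}{\mathcal N}
\newcommand{\ul}{\mathrm{ul}}
\newcommand{\eps}{\epsilon}

\begin{document}
\begin{frontmatter}
\title{Sharp logarithmic B\'ezout bounds and finite entropy for multiple solutions of semilinear elliptic equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A recent method searches for multiple solutions of $-\Delta u=\lambda f(x,u)$ along weakly variant directions, in which the Jacobian is almost singular. In this paper, we ask whether many solutions force such directions to appear. For polynomial or analytic $f$ of bounded size in dimension $n\le3$, we count the solutions of bounded amplitude whose Jacobian has no singular value below $\eps$. Firstly, for every $\lambda$ outside a discrete set, their largest possible number has the exact order $(\log\frac1\eps)^{\nu(\lambda)}$ as $\eps\to0$, where $\nu(\lambda)$ is the largest nullity of $-\Delta-V$ with $|V|\le\lambda$. Then a multilevel covering gives a bound that is uniform in $\lambda$: the number is at most $\exp(C\lambda^{n/2})$ even for $\eps=\exp(-\exp\lambda^{1/64})$. The same bound holds for the expected number of all solutions of bounded amplitude after a random forcing of this doubly exponentially small size. Furthermore, the covering shows that the entire solutions of bounded amplitude have finite topological entropy under translations. This applies in particular to the Allen--Cahn equation in $\R^2$ and $\R^3$.
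\end{abstract}
\end{frontmatter}

\section{Introduction}
Semilinear elliptic equations describe equilibria in phase transitions, combustion and population dynamics. They often have many solutions, and a method that tries to compute all of them depends both on their number and on their conditioning. In this paper, we study the relation between these two quantities for
\begin{equation}\label{model}
\left\{\begin{array}{cl}
-\Delta u=\lambda f(x,u),& x\in\Omega\subset\R^n,\\
u=0,& x\in\partial\Omega,
\end{array}\right.
\end{equation}
where $1\le n\le3$ and $f$ is a polynomial, or a power series, in $u$ with bounded coefficients.

Deflation methods \cite{FBF,RWB} compute the solutions of \eqref{model} one after another, and they need good initial guesses. Recently, Hu, Li, Xu and Ying \cite{HLXY} proposed to choose these along the \emph{weakly variant search directions} (WVSDs) at a known solution $u$. At the continuous level, these are the singular vectors of the Jacobian $J(u)=-\Delta-\lambda f_u(x,u)$ whose singular values lie below a threshold $\eps$. Their motivation is that a nearby second solution produces such a direction. If the smallest singular value $\sigma(u)$ is at least $\eps$, then $u$ has no WVSD and is a dead end for the threshold version of the search. This leads us to ask: \emph{Does a large number of solutions force WVSDs to appear? How many solutions can satisfy $\sigma(u)\ge\eps$?}

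From the viewpoint of differential equations, generic finiteness of the solution set goes back to Smale \cite{Smale} and to Foias and Temam \cite{FT}. The usual reduction to the lowest $O(\lambda^{n/2})$ modes and a packing argument bound our count by $(C\lambda/\eps)^{C\lambda^{n/2}}$. In \cite{CE,Zelik}, attractors of parabolic equations on $\R^n$, which contain the equilibria, are shown to have entropy $O(\log\frac1\delta)$ per unit volume at resolution $\delta$. This order is sharp for attractors, and it diverges as $\delta\to0$. To our knowledge, no bound independent of $\delta$ was known for the equilibria when $n\ge2$.

From the viewpoint of analytic geometry, Cornalba and Shiffman \cite{CS} showed that the size of an analytic map does not control its number of isolated zeros. Control is restored by lower bounds on the Jacobian \cite{LT}, or by counting zeros coarsely, as shown by Buhovsky et al.\ \cite{BPPSS}. The latter work bounds the count by a power of $\log\frac1\eps$ in a fixed finite dimension. It is the closest to ours, and we use its device of Taylor approximation followed by an algebraic count. This device, and the covering of semialgebraic sets by Vitushkin's method, are basic in Yomdin's theory \cite{YC}; see \cite{LRT} for recent work in infinite dimension. Applied to the usual reduction, it gives an exponent of order $\lambda^{n/2}$. To get past this, we combine it with the density of states estimate of Bourgain and Klein \cite{BK}, which implies that very weak directions are scarce.

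Let $N(f,\lambda,\eps)$ be the number of solutions with $\|u\|_\infty\le1$ and $\sigma(u)\ge\eps$, where $f$ is normalized as in Section 2. Our contributions are the following.
\begin{enumerate}
\item For every $\lambda\ge1$ outside a discrete set, $\sup_fN(f,\lambda,\eps)\asymp(\log\frac1\eps)^{\nu(\lambda)}$ as $\eps\to0$, where $\nu(\lambda)$ is the largest nullity of $-\Delta-V$ with $|V|\le\lambda$ (Theorem \ref{sharp}).
\item Uniformly in $f$, $\lambda$ and $\eps$, we have $N\le\exp(C\lambda^{n/2})(\log\frac1\eps)^{C\lambda^{n/2-1/64}}$ (Theorem \ref{uniform}). After a random forcing of size $\eps$, the same expression bounds the expected number of solutions, with no condition on $\sigma$ (Theorem \ref{random}).
\item The entire solutions with $|u|\le1$ have entropy per unit volume bounded independently of the resolution (Theorem \ref{entropy}).
\item The dependence on $\eps$ cannot be removed even for cubic $f$. So the degree and the size of the coefficients do not bound the number of non-degenerate solutions (Example \ref{cubic}).
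\end{enumerate}

The paper is arranged as follows. Section 2 describes the model. Section 3 counts solutions near a given one, and Section 4 improves the resulting bound by a multilevel covering. Section 5 contains the examples, and Section 6 concludes.

\section{Model description}
\subsection{Nonlinearities and nullities}
Let $\Omega\subset\R^n$, $1\le n\le3$, be a bounded domain that is convex or of class $C^{1,1}$. Let $\lambda\ge1$ and $0<\eps\le1/3$. We consider
\[
f(x,s)=\sum_{j\ge0}a_j(x)s^j,\qquad \|f\|=\sum_{j\ge0}4^{j-1}\|a_j\|_\infty<\infty,
\]
with real measurable coefficients. Solutions belong to $H^2\cap H_0^1$, and $\sigma(u)$ is the distance from $0$ to the Dirichlet spectrum of $J(u)$ in $L^2(\Omega)$. If $\|f\|\le1$, then $|f_u(x,s)|\le1$ for $|s|\le1$.

Some amplitude bound is needed, since $-\Delta u=u^3$ has infinitely many solutions. For a polynomial with bounded coefficients, or for $e^u$, any amplitude bound reduces to the case $\|u\|_\infty\le1$, $\|f\|\le1$. One multiplies $u$, $f$ and $\lambda$ by suitable constants, which leaves $J(u)$ unchanged. We define
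\[
\nu(\lambda)=\max_{\|V\|_\infty\le\lambda}\dim\ker(-\Delta-V),\qquad
\nu_-(\lambda)=\max_{\|V\|_\infty<\lambda}\dim\ker(-\Delta-V),
\]
with real $V$ and the Dirichlet condition on $\Omega$. The function $\nu$ is finite, integer valued and nondecreasing, and $\nu_-$ is its left limit. Hence $\nu=\nu_-$ outside a discrete set. We have $\nu\le1$ on an interval, while $\nu$ is unbounded on a square or a cube.

\subsection{Rescaled formulation}
Unless stated otherwise, we assume $\|f\|\le A$, and the positive constants $C,c$ depend only on $\Omega$ and $A$. Put $R=\sqrt\lambda$ and $D=R\Omega$. After a dilation, \eqref{model} becomes
\[
F(u)\equiv-\Delta u-f(x/R,u)=0,\qquad u\in X=H^2(D)\cap H_0^1(D),
\]
and the singular values of the Jacobian are divided by $R^2$. The symbol $\sigma(u)$ keeps its original meaning. We use the norms
\[
\|h\|_\ul=\max_Q\|h\|_{L^2(Q\cap D)},\qquad \|w\|_X=\|w\|_\infty+\|\Delta w\|_\ul,
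\]
where $Q$ runs over the unit lattice cubes. On the coordinate spaces $\R^m$ and $\mathbb C^m$, $|z|$ is the maximum norm. The sets of approximate solutions are
\[
S_a(\eta)=\{u\in X:\ \|u\|_\infty\le a,\ \|F(u)\|_\ul\le\eta\},\qquad a=1,2.
\]
Let $\cN(S,\delta)$ be the least number of sets of $L^\infty$-diameter at most $\delta$ that cover $S$.

Below, $H=-\Delta+V$ is a Dirichlet operator on $D$ with real $V$ and $|V|\le C$, such as $F'(u)$ with $\|u\|_\infty\le2$. We need four standard facts.
\begin{itemize}
\item[(P1)] At most $CR^n$ unit lattice cubes meet $D$. The points of $D$ within distance $h$ of $\partial D$ have measure at most $ChR^{n-1}$.
\item[(P2)] $H$ has at most $CR^nE^{n/2}$ eigenvalues below $E\ge1$, by comparison with a cube.
\item[(P3)] $\|w\|_X\le C\|(1-\Delta)w\|_\ul\le C(\|Hw\|_\ul+\|w\|_\ul)$ for $w\in X$. Indeed, the Green function of $1-\Delta$ on $D$ is dominated by the one on $\R^n$, which decays exponentially and is square integrable for $n\le3$.
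\item[(P4)] $\log\cN(S_2(1),\delta)\le C_\delta R^n$. Indeed, the domains $D$ satisfy a uniform exterior cone condition, so the zero extensions of functions in $S_2(1)$ are uniformly H\"older continuous \cite[Theorems 8.22 and 8.27]{GT}. One then applies the Arzel\`a--Ascoli theorem on each unit cube.
\end{itemize}

\section{Counting method}
In this section, we bound the number of weakly variant directions, turn them into local coordinates, and count solutions in these coordinates.

\subsection{Weakly variant directions}
Let $K_H(\alpha)$ be the number of eigenvalues of $H$ in $[-\alpha,\alpha]$. We use the following results of Bourgain and Klein, the last two for $n=2,3$.
\begin{itemize}
\item[(B1)] \cite[Theorem 2.3]{BK} If $n=1$ and $1\le t\le cR$, then $K_H(e^{-t})\le CR/t$.
\item[(B2)] \cite[Theorem 3.1]{BK} Let $\mathcal E\subset H^2(D)$ be a finite-dimensional space on which $\|H\psi\|_\infty\le\alpha\|\psi\|_2$, and let $B_1(y)\subset D$. For each integer $p\ge1$, there is a subspace of $\mathcal E$ of codimension at most $Cp^{n-1}$ on which
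\[
|\psi(x)|\le\big(C^{p^2}|x-y|^{p+1}+\alpha\big)\|\psi\|_2\qquad\text{for }|x-y|<c.
\]
\item[(B3)] (In the form of \cite[Theorem 2.1]{Klein}.) Let $\psi\in H^2(D)$ be real with $\|\psi\|_2=1$, and let $\Theta\subset D$ be measurable with $\theta=\|\psi\|_{L^2(\Theta)}>0$. Let $y\notin\overline\Theta$ satisfy $Q=\sup_{x\in\Theta}|x-y|\ge1$ and $B_{6Q+2}(y)\subset D$. Then, for $0<\delta\le\min\{\operatorname{dist}(y,\Theta),1/2\}$,
\[
(\delta/Q)^{C(Q^{4/3}+\log(1/\theta))}\theta^2\le\|\psi\|^2_{L^2(B_\delta(y))}+\delta^2\|H\psi\|_2^2.
\]
\end{itemize}
Bourgain and Klein bound $K_H$ on boxes. The next proof is their argument, with a boundary layer removed so that it applies to $D$.

\begin{thm}\label{weak}
For $t\ge1$, we have $K_H(e^{-t})\le CR^n(t^{-1/8}+R^{-1/4})$.
\end{thm}
\begin{proof}
For $n=1$, apply (B1) with $\min\{t,cR\}$ in place of $t$, or (P2) if $cR<1$.

Let $n=2,3$, and let $\mathcal E\ne\{0\}$ be the real spectral subspace of $[-e^{-t},e^{-t}]$. By (P2), it suffices to bound $\rho=\min\{1,R^{-n}\dim\mathcal E\}$. By (P3) and $H\mathcal E\subset\mathcal E$,
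\begin{equation}\label{sup}
\|\psi\|_\infty\le C\|\psi\|_2,\qquad \|H\psi\|_\infty\le Ce^{-t}\|\psi\|_2\qquad(\psi\in\mathcal E).
\end{equation}
Set $\ell=C_2\rho^{-3/(4-n)}$ and $p=\lceil C_1\ell^{4/3}\rceil$. Here $C_1\ge1$ is fixed below, and $C_2\ge2$ is large in terms of $C_1$. Note that $\rho^{-1}\le\ell\le p$. If $\ell>c\rho R$, then $\rho\le CR^{-(4-n)/(7-n)}\le CR^{-1/4}$ and we are done. So assume $\ell\le c\rho R$ with $c$ small.

Apply (B2) at every $y\in\ell\Z^n$ with $B_1(y)\subset D$, and let $\mathcal E'$ be the intersection of the resulting subspaces. Its codimension is at most
\[
C(R/\ell)^np^{n-1}\le CC_1^{n-1}C_2^{-(4-n)/3}\rho R^n\le\rho R^n/2.
\]
The function $k(x)=\max\{\psi(x)^2:\psi\in\mathcal E',\ \|\psi\|_2=1\}$ is the sum of the squares of an orthonormal basis of $\mathcal E'$. Thus $\int_Dk\ge\rho R^n/2$, while $k\le C$. By (P1), the boundary layer of width $22\ell$ contributes at most $\rho R^n/4$ to the integral. Hence there are a unit vector $\psi\in\mathcal E'$ and a point $x_*$ with $B_{22\ell}(x_*)\subset D$ and $\psi(x_*)^2\ge c\rho$. By \eqref{sup} and the interior gradient estimate, $|\nabla\psi|\le C$ on $\Theta=B_1(x_*)$. Therefore $\theta^2=\|\psi\|_{L^2(\Theta)}^2\ge c\rho^3$.

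Choose $y\in\ell\Z^n$ with $\ell\le|y-x_*|\le\frac52\ell$. Then (B3) applies with $Q\le3\ell$. Its exponent is at most $C_1\ell^{4/3}$ for a constant $C_1$ independent of $C_2$, and this fixes $C_1$. For $\delta<c$, (B2) and (B3) give
\[
c\rho^3\Big(\frac\delta{3\ell}\Big)^p\le C\big(C^{2p^2}\delta^{2p+2}+e^{-2t}\big).
\]
Take $\delta=e^{-C_3p}$ with $C_3$ so large that the first term on the right is at most half of the left side. It follows that $t\le Cp^2\le C\rho^{-8}$.
\end{proof}

\subsection{Local coordinates}
The nonlinearity is analytic on $L^\infty$, where spectral projections need not be bounded uniformly in $R$. So we need a substitute for them. For $L\ge1$, we say that $H$ has an \emph{$(m,L)$-splitting} if there are real linear maps $\Lambda:X\to\R^m$, $Y:\R^m\to X$ and $G:L^2(D)\to X$ such that
\begin{equation}\label{split}
w=GHw+Y\Lambda w,\qquad |\Lambda w|\le\|w\|_\infty,\qquad \|Yz\|_X\le L|z|,\qquad \|Gh\|_X\le L\|h\|_\ul
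\end{equation}
for all $w$, $z$ and $h$. One can always increase $m$ by adding zero coordinates.

\begin{thm}\label{splitting}
There is a constant $C_*$ such that, for every $t\ge1$, $H$ has an $(m(t),e^{C_*t})$-splitting with
\[
m(t)=\big\lceil C_*R^n(t^{-1/8}+R^{-1/4})\big\rceil.
\]
\end{thm}
\begin{proof}
Let $\ell=\lceil e^{2t}\rceil$ and $\mu=1/\ell$. For $j\in\Z^n$, let $\chi_j$ be the indicator of $D\cap\ell(j+[0,1)^n)$, and put $\|w\|_*=\max_j\|\chi_jw\|_2$. Then $\|w\|_\ul\le\|w\|_*\le\ell^{n/2}\|w\|_\ul$. Define
\[
G_0=H(H^2+\mu^2)^{-1},\qquad \Phi=\mu^2(H^2+\mu^2)^{-1},
\]
so that $I=G_0H+\Phi$ and $(H-i\mu)^{-1}=G_0+i\ell\Phi$.

We first use the Combes--Thomas argument \cite{CT}. On $L^2$, both $(H-i\mu)^{-1}$ and $\nabla(H-i\mu)^{-1}$ have norm at most $C\ell$. Since $e^{a\cdot x}He^{-a\cdot x}=H+2a\cdot\nabla-|a|^2$, a Neumann series gives $\|e^{a\cdot x}(H-i\mu)^{-1}e^{-a\cdot x}\|\le C\ell$ for $|a|=c\mu$. Taking $a$ in the direction of $j-k$, we obtain
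\[
\|\chi_jG_0\chi_k\|\le C\ell e^{-c|j-k|},\qquad \|\chi_j\Phi\chi_k\|\le Ce^{-c|j-k|}.
\]
In particular, the induced norms satisfy $\|G_0\|_*\le C\ell$ and $\|\Phi\|_*\le C$.

Next, summing over the eigenvalues $E$ of $H$ and using (P2), we have
\begin{equation}\label{hs}
\sum_j\|\chi_j\Phi\|_{HS}^2=\sum_E\frac{\mu^4}{(E^2+\mu^2)^2}\le K_H(e^{-t})+Ce^{-4t}R^n.
\end{equation}
Also $\|\Phi w\|_\infty\le C\|w\|_2$ by (P3), so $\|\chi_j\Phi\|_{HS}^2\le C\ell^n$ for each $j$.

Fix a constant $\theta>0$ with $\sum_{k\in\Z^n}\min\{\theta,Ce^{-c|k|}\}\le1/2$. Let $e_{j,a}$ be the orthonormal left singular vectors of $\chi_j\Phi$ with singular values larger than $\theta$, and let $\Pi_j$ be the orthogonal projection onto their span. These vectors are supported in the $j$-th cube. There are at most $C\ell^n$ of them for each $j$, and at most $m(t)$ in total by \eqref{hs} and Theorem \ref{weak}. The remainder $\mathcal R=\sum_j(I-\Pi_j)\chi_j\Phi$ satisfies $\|\chi_j\mathcal R\chi_k\|\le\min\{\theta,Ce^{-c|j-k|}\}$. Hence $\|\mathcal R\|_*\le1/2$.

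Set $(\Lambda w)_{j,a}=c\ell^{-n/2}\langle\Phi w,e_{j,a}\rangle$, with $c$ so small that $|\Lambda w|\le\|w\|_\infty$. Set $Y_0z=c^{-1}\ell^{n/2}\sum z_{j,a}e_{j,a}$, so that $\|Y_0z\|_*\le C\ell^n|z|$. Since $\Phi=\mathcal R+Y_0\Lambda$,
\[
w=(I-\mathcal R)^{-1}(G_0Hw+Y_0\Lambda w).
\]
Insert this for the last $w$ in the identity $w=(1-\Delta)^{-1}[Hw+(1-V)w]$. By (P3), we obtain \eqref{split} with $L\le C\ell^{n+1}$.
\end{proof}

A splitting gives a Lyapunov--Schmidt reduction with controlled constants. In the rest of this section, we assume that
\begin{equation}\label{setting}
u_0\in S_2(1),\qquad H=F'(u_0)\text{ has an $(m,L)$-splitting},\qquad 0<r\le c_0L^{-2},
\end{equation}
where $c_0$ is a small constant. We put
\[
\mathcal B=\{u\in X:\|u-u_0\|_\infty\le r\},\qquad \zeta(u)=\frac{\Lambda(u-u_0)}{2r},
\]
so that $|\zeta(u)|\le1/2$ on $\mathcal B$.

\begin{thm}\label{chart}
For $u,v\in\mathcal B$, we have
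\begin{equation}\label{det}
\|u-v\|_\infty\le|\zeta(u)-\zeta(v)|+r^{-1}\|F(u)-F(v)\|_\ul.
\end{equation}
Moreover, there is a holomorphic map $U$ from $\{z\in\mathbb C^m:|z|<3\}$ to the complexification of $X$, real for real $z$, such that $\|U(z)-u_0\|_X\le1$ and
\begin{equation}\label{param}
\|u-U(\zeta(u))\|_X\le r^{-1}\|F(u)-F(u_0)\|_\ul\qquad(u\in\mathcal B).
\end{equation}
\end{thm}
\begin{proof}
Write $F(u_0+w)=F(u_0)+Hw-q(w)$. Since $f_{uu}$ is bounded for complex $|s|\le3$, the map $q$ is $C\rho$-Lipschitz on the complex ball $\|w\|_\infty\le\rho\le1$. Complexification at most doubles the bounds in \eqref{split}. So for $\rho=c/L$, the map $Gq$ is $\frac12$-Lipschitz from this ball to $X$. We take $c_0$ so small that $24Lr\le\rho$.

For $|z|<3$, the map $w\mapsto Gq(w)+2rYz$ is then a contraction of the ball $\|w\|_X\le\rho$. Its fixed point $W(z)$ is a uniform limit of holomorphic iterates, and we set $U=u_0+W$. For $u=u_0+w\in\mathcal B$, \eqref{split} gives
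\[
w=Gq(w)+2rY\zeta(u)+G\big(F(u)-F(u_0)\big).
\]
Subtract the same identity for $v$, or the equation of $W(\zeta(u))$, and absorb the term with $Gq$. Since $4rL\le1$, this yields \eqref{det} and \eqref{param}, respectively.
\end{proof}

\subsection{Local counting analysis}
By Warren's theorem \cite[Theorem 2]{Warren}, a set defined by $M\ge m\ge1$ simultaneous strict polynomial inequalities of degree at most $d$, in at most $m$ real variables, has at most $(CdM/m)^m$ connected components, with $C$ absolute. We apply it to a polynomial model of the equation.

\begin{thm}\label{poly}
Let $m\ge1$ and $0<\tau\le r$. There is an open set $Z\subset(-1,1)^m$ with the following properties.
\begin{itemize}
\item[(a)] If $z\in Z$, then $\|F(U(z))\|_\ul<\tau$ and $|\zeta(U(z))-z|<\tau$.
\item[(b)] If $u\in\mathcal B$ and $\|F(u)\|_\ul,\|F(u_0)\|_\ul\le\tau^4$, then $\zeta(u)\in Z$.
\item[(c)] The intersection of $Z$ with any affine subspace has at most $\beta=\big(C(1+R^n/m)\log\frac1\tau\big)^m$ components.
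\end{itemize}
\end{thm}
\begin{proof}
Consider the holomorphic map $\Gamma(z)=\big(F(U(z)),\,\zeta(U(z))-z\big)$, and let $\|\cdot\|$ be the maximum of the norms $\|\cdot\|_\ul$ and $|\cdot|$ of the two components. Then $\|\Gamma\|\le C/r$ for $|z|\le2$. By Cauchy's estimate on complex lines through $0$, its Taylor polynomial $\Gamma_d$ of degree $d$ satisfies $\|\Gamma-\Gamma_d\|\le Cr^{-1}2^{-d}$ for $|z|\le1$. Choose $d\le C\log\frac1\tau$ so that this is at most $\tau/4$, and let
\[
Z=\{z\in(-1,1)^m:\|\Gamma_d(z)\|<3\tau/4\}.
\]
Then (a) holds. In the situation of (b), \eqref{param} gives $\|\Gamma(\zeta(u))\|\le Cr^{-2}\tau^4\le\tau/4$ if $c_0$ is small. So (b) holds.

The squared $L^2$ norm of the first component of $\Gamma_d(z)$ on a unit cube is a polynomial in $z$. Hence $Z$ is defined by at most $CR^n+2m$ strict inequalities of degree at most $2d$, and Warren's theorem gives (c).
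\end{proof}

\begin{thm}\label{local}
If $F(u_0)=0$, then $\mathcal B$ contains at most $\big(CR^{n+1}\log\frac1{r\eps}\big)^m$ solutions with $\sigma(u)\ge\eps$.
\end{thm}
\begin{proof}
For $m=0$, this follows from \eqref{det}. Let $m\ge1$, and let $u\in\mathcal B$ be a solution with $\sigma(u)\ge\eps$. By (P1) and (P3), for $v\in X$ with $\|v-u\|_\infty\le1/2$,
\[
\|v-u\|_\infty\le C\eps^{-1}R^2\|F'(u)(v-u)\|_2\le C\eps^{-1}R^4\big(\|F(v)\|_\ul+\|v-u\|_\infty^2\big).
\]
Thus, with $h=c\eps R^{-4}$,
\begin{equation}\label{barrier}
\|F(v)\|_\ul\ge h\|v-u\|_\infty\qquad\text{whenever }\|v-u\|_\infty\le h.
\end{equation}
Take $Z$ from Theorem \ref{poly} with $\tau=\min\{r,h^2\}$. Every solution $u'\in\mathcal B$ has $\zeta(u')\in Z$ and $U(\zeta(u'))=u'$.

Suppose that $\zeta(u)$ and $\zeta(u')$ lie in the same component $Z_0$. On the connected set $U(Z_0)$ we have $\|F\|_\ul<h^2$, so this set misses the sphere $\|v-u\|_\infty=h$. It contains $u$ and $u'$, so $\|u'-u\|_\infty<h$, and \eqref{barrier} gives $u'=u$. The number of solutions in question is therefore at most $\beta$. Finally, $\log\frac1\tau\le CR\log\frac1{r\eps}$.
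\end{proof}

For fixed $\lambda$, this already gives the correct order.

\begin{thm}\label{fixed}
If $\|f\|\le1$, then $N(f,\lambda,\eps)\le C_\lambda(\log\frac1\eps)^{\nu(\lambda)}$, where $C_\lambda$ depends only on $\Omega$ and $\lambda$.
\end{thm}
\begin{proof}
There is $\alpha>0$, depending on $D$, such that $K_H(\alpha)\le\nu(\lambda)$ whenever $|V|\le1$. Otherwise, there are potentials $|V_k|\le1$, each with $\nu(\lambda)+1$ orthonormal eigenfunctions whose eigenvalues tend to $0$. Along a subsequence, the potentials converge weakly-$*$, and the eigenfunctions converge weakly in $H^2$ and strongly in $L^2$. The limit operator has nullity larger than $\nu(\lambda)$, a contradiction.

For $u_0\in S_1(0)$, the potential of $H=F'(u_0)$ is bounded by $1$. Let $e_j$ be its orthonormal eigenfunctions with eigenvalues in $[-\alpha,\alpha]$. Take $(\Lambda w)_j=|D|^{-1/2}\langle w,e_j\rangle$ and $Yz=|D|^{1/2}\sum z_je_j$. Let $G$ vanish on the $e_j$ and invert $H$ on their orthogonal complement. This is a $(\nu(\lambda),L)$-splitting with $L$ depending only on $D$. By (P4), we can divide $S_1(0)$ into $C_\lambda$ subsets of diameter at most $r=c_0L^{-2}$. We apply Theorem \ref{local} at one point of each.
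\end{proof}

\section{Improvements using a multilevel covering}
The constant in Theorem \ref{fixed} comes from compactness. To get a bound that is uniform in $\lambda$, we pass through finer and finer levels, on which fewer and fewer coordinates are needed. Fix a constant $b\ge2$ such that
\[
r_t=e^{-bt}\le c_0e^{-2C_*t}\qquad\text{for all }t\ge1.
\]
By Theorem \ref{splitting}, \eqref{setting} holds with $m=m(t)$ and $r=r_t$ at every $u_0\in S_2(1)$. On level $t=1,2,4,\dots$, we divide sets of diameter $r_t$ into sets of diameter $r_{2t}=r_t^2$. We begin with a coarse estimate.

\begin{thm}\label{coarse}
For $T\ge1$, we have $\log\cN(S_2(r_T^4),r_T)\le CTm(T)$.
\end{thm}
\begin{proof}
By (P4), $S_2(r_T^4)$ is a union of $e^{CR^n}$ subsets of diameter at most $r_1$. Let $E$ be a subset of diameter at most $r=r_t$, where $t\le T$, and take $u_0\in E$. Cover $\zeta(E)$ by at most $(3/r^2)^{m(t)}$ cubes of side $r^2/2$. By \eqref{det}, their preimages in $E$ have diameter at most $r^2/2+2r^3\le r^2$. So level $t$ adds at most $Ctm(t)$ to the logarithm of the number of sets. Summing over the levels $t\le T$ gives the result.
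\end{proof}

The cost of level $t$ in this proof is about $R^nt^{7/8}$, which is not summable. However, Theorem \ref{coarse} on a much finer level shows that the polynomial model $Z$ is thin. The next result uses this information. It is a version of Vitushkin's covering argument \cite{YC} whose constants are only exponential in the dimension.

\begin{thm}\label{grid}
Let $Z\subset(-1,1)^m$ meet every affine subspace in at most $\beta$ components, and let $0<\delta<\rho\le1$. Suppose that $Z$ is covered by $P$ cubes of side $\delta$, and that $2^mP(\delta/\rho)^k<1$ for an integer $k\ge1$. Then $Z$ is covered by at most $7^m\beta\rho^{-k}$ cubes of side $\rho$. All cubes are closed and parallel to the axes.
\end{thm}
\begin{proof}
Translate the grid of mesh $\rho$ by a uniform random vector in $[0,\rho)^m$. A cube of side $\delta$ meets a grid hyperplane in a given direction with probability $\delta/\rho$, independently for different directions. So $Z$ meets a grid face of codimension at least $k$ with probability at most $\binom mkP(\delta/\rho)^k<1$. Fix a grid for which this does not happen.

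For each grid cube that meets $Z$, choose a closed face of least dimension that meets $Z$, possibly the cube itself. Its codimension $j$ is less than $k$. Since $Z$ misses the relative boundary of this face, its relative interior contains a whole component of the intersection of $Z$ with its affine hull. Hence each affine hull belongs to at most $\beta$ chosen faces. There are at most $\binom mj(3/\rho)^j$ such hulls of codimension $j$, and each face of codimension $j$ belongs to $2^j$ cubes. The number of cubes is thus at most $\sum_{j<k}\binom mj(6/\rho)^j\beta\le7^m\beta\rho^{-k}$.
\end{proof}

Now we can prove the main covering estimate, in which the leading term does not depend on the resolution.

\begin{thm}\label{cover}
Let $0<\delta\le1/3$ and $\eta=\exp\big(-128b(\log\frac1\delta)^{16}\big)$. Then
\[
\log\cN(S_1(\eta),\delta)\le CR^n+CR^{n-1/4}\log\frac1\delta.
\]
\end{thm}
\begin{proof}
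We start again from (P4), and use the levels $t\le\log\frac1\delta$. After the last one, all diameters are at most $\delta$. On level $t$, let $E\subset S_1(\eta)$ have diameter at most $r=r_t$, and take $u_0\in E$. Put
\[
T=8t^{16},\qquad \tau=r_T^4,\qquad \rho=r^2/2,
\]
and let $Z$ be given by Theorem \ref{poly} with $m=m(t)$. Since $\eta\le\tau^4$, we have $\zeta(E)\subset Z$. Since $R^n/m(t)\le Ct^{1/8}$, we have $\log\beta\le Cm(t)\log(2t)$.

By Theorem \ref{poly}(a), $U(Z)\subset S_2(r_T^4)$. By Theorem \ref{coarse}, $U(Z)$ is covered by $P\le e^{CTm(T)}$ sets of diameter at most $r_T$. The map $\zeta$ is $(2r)^{-1}$-Lipschitz, and $|\zeta(U(z))-z|<\tau$ on $Z$. So $Z$ is covered by $P$ cubes of side
\[
\delta'=\frac{r_T}{2r}+2\tau\le\frac{r_T}r,\qquad\text{where}\qquad\frac{\delta'}\rho\le2e^{-b(T-3t)}\le e^{-T}.
\]
As $m(t)\le CR^n\le CTm(T)$, Theorem \ref{grid} applies with some $k\le Cm(T)$. It covers $Z$ by cubes of side $\rho$, and by \eqref{det} their preimages in $E$ have diameter at most $\rho+2\eta/r\le r^2$. The logarithm of their number is at most
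\[
Cm(t)\log(2t)+Ctm(T)\le CR^n\big(t^{-1/8}\log(2t)+t^{-1}\big)+CR^{n-1/4}t.
\]
The bracket is summable over $t=1,2,4,\dots$, and the sum of the levels used is at most $2\log\frac1\delta$.
\end{proof}

Combining this with the local count, we obtain the uniform bound.

\begin{thm}\label{uniform}
For all $\lambda\ge1$ and $0<\eps\le1/3$,
\[
N(f,\lambda,\eps)\le\exp(C\lambda^{n/2})\Big(\log\frac1\eps\Big)^{C\lambda^{n/2-1/64}}.
\]
In particular, $N(f,\lambda,\eps)\le\exp(C\lambda^{n/2})$ whenever $\eps\ge\exp(-\exp\lambda^{1/64})$.
\end{thm}
\begin{proof}
Take $t=R^{1/4}$, so that $m(t)\le CR^{n-1/32}$. By Theorem \ref{cover}, $S_1(0)$ is a union of $e^{CR^n}$ subsets of diameter at most $r_t$. By Theorem \ref{local}, each contains at most $(CR^{n+2}\log\frac1\eps)^{m(t)}$ solutions with $\sigma\ge\eps$. Since $m(t)\log(CR^{n+2})\le CR^n$, the result follows.
\end{proof}

A very small random forcing removes the condition on $\sigma$. For this result we return to the domain $\Omega$. Let $\mathcal P$ be the span of the Dirichlet eigenfunctions of $-\Delta$ with eigenvalues at most $2\lambda$.

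\begin{thm}\label{random}
Let $\|f\|\le1$ and $0<\delta\le1/3$, and let $g$ be uniformly distributed in $\{g\in\mathcal P:\|g\|_2\le\delta\}$. The expected number of Dirichlet solutions of $-\Delta u=\lambda f(x,u)+g$ with $\|u\|_\infty\le1$ is at most
\[
\exp(C\lambda^{n/2})\Big(\log\frac1\delta\Big)^{C\lambda^{n/2-1/64}}.
\]
\end{thm}
\begin{proof}
Let $\Pi$ be the orthogonal projection onto $\mathcal P$, and let $d=\dim\mathcal P\le C\lambda^{n/2}$. Let $\tilde f$ agree with $f$ for $|s|\le1$ and continue along the tangent lines outside, so that $|\tilde f_u|\le1$. For $a\in\mathcal P$, the map $w\mapsto\lambda(-\Delta)^{-1}(I-\Pi)\tilde f(x,a+w)$ is a $\frac12$-contraction in $L^2$. Its fixed point $w(a)$ is $1$-Lipschitz in $L^2$, and is $C^1$ by the implicit function theorem in $H^2\cap H_0^1$. The solutions to be counted are the functions $u_a=a+w(a)$ with $\|u_a\|_\infty\le1$ and
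\[
\Psi(a)\equiv-\Delta a-\lambda\Pi\tilde f(x,u_a)=g.
\]
We have $\|\Psi'\|\le4\lambda$ and $J(u_a)(v+w'(a)v)=\Psi'(a)v$ for $v\in\mathcal P$.

Suppose that $\|u_a\|_\infty\le1$ and $J(u_a)\psi=\mu\psi$, with $\|\psi\|_2=1$ and $|\mu|<\eps$. Then $2\lambda\|(I-\Pi)\psi\|_2^2\le\|\nabla\psi\|_2^2\le3\lambda/2$, so $\|\Pi\psi\|_2\ge1/2$. Moreover,
\[
|\langle\Psi'(a)v,\Pi\psi\rangle|=|\mu\langle v+w'(a)v,\psi\rangle|\le2\eps\|v\|_2.
\]
Thus $\Psi'(a)$ has a singular value at most $4\eps$, and $|\det\Psi'(a)|\le\eps(4\lambda)^d$. All such $a$ satisfy $\|a\|_2\le|\Omega|^{1/2}$. By the area formula,
\begin{equation}\label{area}
\mathbb E\,\#\{\text{solutions with }\|u\|_\infty\le1,\ \sigma(u)<\eps\}\le\eps\,(C\lambda/\delta)^d,
\end{equation}
where we may assume $C\ge1$. Take $\eps=\frac13(C\lambda/\delta)^{-d}$, so that $\log\frac1\eps\le C\lambda^2\log\frac1\delta$. Since $\|g\|_\infty\le C\|\Delta g\|_2\le C\lambda$, Theorem \ref{uniform} applies to $f+g/\lambda$ and bounds the number of the remaining solutions.
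\end{proof}

Lastly, we consider entire solutions. Let the coefficients of $f$ be defined on $\R^n$, with $\|f\|\le A$. Let $\mathcal S$ be the set of weak solutions of $-\Delta u=f(x,u)$ in $\R^n$ with $|u|\le1$.

\begin{thm}\label{entropy}
For $n\le3$, there is a constant $C$, depending only on $n$ and $A$, such that
\[
\sup_{\delta>0}\ \limsup_{R\to\infty}\ R^{-n}\log\cN\big(\mathcal S|_{[0,R]^n},\delta\big)\le C.
\]
\end{thm}
\begin{proof}
Fix $\delta\le1/3$ and the corresponding $\eta$ of Theorem \ref{cover}. Let $D=(-1,R+1)^n$ and $F(u)=-\Delta u-f(x,u)$. Choose $\chi\in C_c^\infty(D)$ with $0\le\chi\le1$, $\chi=1$ on $[0,R]^n$ and $\|\chi\|_{C^2}\le C$. For $u\in\mathcal S$, the function
\[
g_u=F(\chi u)=\chi f(x,u)-f(x,\chi u)-2\nabla\chi\cdot\nabla u-u\Delta\chi
\]
is supported in $CR^{n-1}$ unit cubes. The pairs $(u,\nabla u)$ are uniformly bounded and equicontinuous by interior regularity, and $g_u$ is a Lipschitz function of this pair. So $\|g_u\|_\infty\le C$, and $\mathcal S$ splits into $\exp(C_\eta R^{n-1})$ classes within which $\|g_u-g_v\|_\infty\le\eta$.

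Fix $v$ in a class. For every $u$ in that class, $\chi u$ belongs to the set $S_1(\eta)$ of the nonlinearity $f+g_v$, whose norm is at most $C$. Theorem \ref{cover} for a cube gives
\[
\log\cN\big(\mathcal S|_{[0,R]^n},\delta\big)\le C_\eta R^{n-1}+CR^n+CR^{n-1/4}\log\frac1\delta.
\]
We divide by $R^n$ and let $R\to\infty$.
\end{proof}

\begin{remark}
If $f$ does not depend on $x$, then $\mathcal S$ is compact under locally uniform convergence, and the left side in Theorem \ref{entropy} is the topological entropy of the translation action on it. Every bounded entire solution of $-\Delta u=u-u^3$ satisfies $|u|\le1$. So the set of all bounded entire solutions of the Allen--Cahn equation has finite topological entropy for $n\le3$.
\end{remark}

\section{Examples of sharpness}
In this section, we work on $\Omega$. In the first two examples, $\lambda$ is fixed, $p$ is a large integer, and the constants may depend on everything except $p$.

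\begin{example}[The exponent]\label{exponent}
Suppose that $k=\nu_-(\lambda)\ge1$. Choose $V$ with $\|V\|_\infty<\lambda$ such that $H_0=-\Delta-V$ has nullity $k$. There are points $x_1,\dots,x_k\in\Omega$ and a basis of the kernel with $\phi_j(x_i)=\delta_{ij}$. The $\phi_j$ are bounded and locally $C^1$. Let $B_i$ be the ball of radius $p^{-2}$ about $x_i$, and set
\[
\lambda f(x,s)=V(x)s+\tau\omega(x)\sin(ps),\qquad \omega=\sum_{i=1}^k\frac{1_{B_i}}{|B_i|},\qquad \tau=e^{-5p}.
\]
Then $\|f\|\le\|V\|_\infty/\lambda+Cp^6e^{-p}<1$.

Write $u=\sum z_j\phi_j+w$ with $|z|\le1$ and $w\perp\ker H_0$. By contraction, the part of \eqref{model} orthogonal to the kernel has a smooth solution $w(z)$ with $\|w\|_\infty+\|\partial_zw\|_\infty=O(e^{-4p})$. The remaining equations are
\[
\gamma_j(z)\equiv\int_\Omega\omega\sin(pu)\phi_j\,dx=0,\qquad j=1,\dots,k.
\]
On $B_i$ we have $u=z_i+O(p^{-2})$, and both $\phi_j$ and $\partial_{z_j}u$ equal $\delta_{ij}+O(p^{-2})$. Hence $\gamma_j(y/p)=\sin y_j+O(1/p)$ in the $C^1$ norm in $y$. So there is a zero within $O(1/p)$ of each $y\in\pi\Z^k$ with $|y|\le cp$. This gives at least $cp^k$ solutions with $\|u\|_\infty<1$.

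At each of them, $J(u)=H_0-\tau W$ with $W=p\,\omega\cos(pu)$, and
\[
\langle W\phi_i,\phi_j\rangle=p\big(\pm\delta_{ij}+O(1/p)\big).
\]
By first-order perturbation theory, the $k$ eigenvalues of $J(u)$ near $0$ have modulus at least $cp\tau-C\tau^2\|W\|_\infty^2\ge2\tau$. The other eigenvalues stay away from $0$. Therefore $N(f,\lambda,e^{-5p})\ge cp^k$. Since non-degenerate solutions persist, the same holds when the sine is replaced by a Taylor polynomial of sufficiently high degree.
\end{example}

Take $p=\lfloor\frac15\log\frac1\eps\rfloor$ in this example, or $f=0$ if $\nu_-(\lambda)=0$. Together with Theorem \ref{fixed}, this answers our question.

\begin{thm}\label{sharp}
For every $\lambda\ge1$ and all sufficiently small $\eps$,
\[
c_\lambda\Big(\log\frac1\eps\Big)^{\nu_-(\lambda)}\le\sup_{\|f\|\le1}N(f,\lambda,\eps)\le C_\lambda\Big(\log\frac1\eps\Big)^{\nu(\lambda)},
\]
where $c_\lambda,C_\lambda>0$ depend only on $\Omega$ and $\lambda$. The supremum may be restricted to polynomials, and the two exponents agree for all $\lambda$ outside a discrete set.
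\end{thm}

\begin{example}[Cubic nonlinearities]\label{cubic}
Here we keep the degree fixed and perturb a continuum of solutions, as Lins Neto \cite{LN} did for Abel equations. Let $\lambda_1$ and $0<\phi\le1$ be the first Dirichlet eigenvalue and eigenfunction, and let $\lambda>\lambda_1$. Let $Q\subset\Omega$ be a closed cube parallel to the axes, and let $\vartheta$ be an affine function of $x_1$ that maps $Q$ onto $[-1,1]$. Take $\psi=a\psi_0$, where $\psi_0\in C_c^\infty(\Omega)$ equals $\vartheta$ on $Q$ and $a>0$ is small. Direct differentiation shows that the functions $u=z\phi/(1-z\psi)$, $|z|\le1/2$, all satisfy
\[
-\Delta u=\lambda_1u-\frac{2\nabla\phi\cdot\nabla\psi+\phi\Delta\psi}{\phi^2}\,u^2-\frac{2|\nabla\psi|^2}{\phi^2}\,u^3\equiv\lambda f_0(x,u).
\]
For small $a$, we have $\|f_0\|<1$ and $|u|\le2/3$. Substitute $az=2\xi/(1+\xi^2)$ with $|\xi|\le\xi_0=a/4$, and denote these solutions by $u_\xi$. The function $v_\xi=\partial_\xi u_\xi$ is positive and lies in $\ker J(u_\xi)$. So $0$ is the lowest eigenvalue of $J(u_\xi)$ and is simple.

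Let $\mathsf T_j$ and $\mathsf U_j$ be the Chebyshev polynomials of the first and second kind. On $Q$, the generating function of the $\mathsf U_j$ gives $u_\xi=\frac2a\phi\sum_{j\ge0}\mathsf U_j(\vartheta)\xi^{j+1}$. By their orthogonality, there is a function
\[
g=1_Q\,\phi^{-1}\sqrt{1-\vartheta^2}\,\sum_{j\le p}g_j\mathsf U_j(\vartheta)
\qquad\text{with}\qquad
\int_\Omega gv_\xi\,dx=\mathsf T_p(\xi/\xi_0),\qquad \|g\|_\infty\le C_1^p,
\]
where $C_1\ge2$. Put $\tau=C_1^{-3p}$ and $f=f_0+\tau g/\lambda$. By the implicit function theorem, the equation
\[
-\Delta(u_\xi+w)-\lambda f(x,u_\xi+w)=\gamma v_\xi,\qquad w\perp v_\xi,
\]
has a solution $(w,\gamma)$ that depends smoothly on $(\xi,\tau g)$. Expanding in $\tau g$, we get
\[
w=O(\tau C_1^p),\qquad -\tau^{-1}\|v_\xi\|_2^2\,\gamma(\xi)=\mathsf T_p(\xi/\xi_0)+O(C_1^{-p}),
\]
both in the $C^1$ norm in $\xi$. On $[-1,1]$ we have $|\mathsf T_p'|\ge p/2$ wherever $|\mathsf T_p|\le1/2$. So $\gamma$ has $p$ zeros with $|\gamma'|\ge c\tau$, and they give $p$ distinct solutions $u=u_\xi+w$ of \eqref{model}.

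At such a zero, differentiation gives $J(u)(v_\xi+\partial_\xi w)=\gamma'v_\xi$. We pair this with the first eigenfunction of $J(u)$, which is close to $v_\xi/\|v_\xi\|_2$. It follows that the first eigenvalue has modulus at least $c\tau$, while the others stay away from $0$. Hence, for every small $\eps$, some cubic $f$ with $\|f\|\le1$ has $N(f,\lambda,\eps)\ge c\log\frac1\eps$. On an interval, cubics thus attain the order in Theorem \ref{fixed}.
\end{example}

\begin{example}[The volume factor]
We lastly check that the first factor in Theorem \ref{uniform} is needed. This is a standard construction of spatial chaos; compare \cite{ABC}. Let $0\le\chi\le1$ be smooth and $\Z^n$-periodic, equal to $0$ near the boundary of each unit cell and to $1$ at its centre, with $\Delta\chi>0$ on $\{\chi=1/2\}$. Put $\underline u=(2\chi-1)/4$ and $\overline u=\underline u+1/2$. Let
\[
f_1(x,s)=Ks\big(a(x)-s^2\big),\qquad a=-1\ \text{ where }\underline u\le0,\qquad a=(\underline u+1/4)^2\ \text{ elsewhere}.
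\]
Then $f_1(x,\underline u)\ge cK|\underline u|$ and $f_1(x,\overline u)\le-cK$. Since $\Delta\underline u>0$ on $\{\underline u=0\}$, the pair $(\underline u,\overline u)$ consists of a strict subsolution and a strict supersolution when $K$ is large. The same holds for $(-\overline u,-\underline u)$.

Both pairs equal $(-\frac14,\frac14)$ near the cell boundaries, so we may choose either pair in each cell. On cells cut by the boundary of the domain, we use the constant pair and $a=-1$. Different choices give different solutions, since the signs differ at some centre.

After a dilation, we obtain for large $\lambda$ a cubic $f$ with $\|f\|\le1/2$ and at least $\exp(c\lambda^{n/2})$ solutions with $|u|\le3/4$. This remains true under any forcing with $\|g\|_\infty\le c\lambda$. By \eqref{area} with a small fixed $\delta$, there is such a forcing for which all these solutions have $\sigma\ge\eps=\exp(-C\lambda^2)$. For this $\eps$, the second factor in Theorem \ref{uniform} is $\exp(o(\lambda^{n/2}))$.
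\end{example}

\section{Conclusion}
This paper showed that many solutions force exponentially weak search directions. Let $\|f\|\le1$ and $\nu(\lambda)\ge1$. By Theorem \ref{fixed}, among any $j\ge C_\lambda$ solutions with $|u|\le1$, at least one has $\sigma(u)\le\exp(-c_\lambda j^{1/\nu(\lambda)})$, and this rate is optimal for $\lambda$ outside a discrete set. A multilevel covering gave a count that is uniform in $\lambda$, and the finiteness of the entropy of entire solutions.

Some questions remain. For polynomials of one fixed degree at least three and $\lambda>\lambda_1$, we only know that the exponent of $\log\frac1\eps$ lies between $1$ and $\nu(\lambda)$, which settles it for $n=1$. The saving $1/64$ has not been optimized. Lastly, the exponent $4/3$ in (B3) confines our proof of Theorems \ref{uniform}--\ref{entropy} to $n\le3$.

\end{document}
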